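# CONDITIONS FOR THE REMOVAL OF LOOK-AHEAD FROM OBSERVERS FOR NONLINEAR TIME-VARYING SYSTEMS

Claude

*Autonomous unpublished manuscript*

**Abstract.** The observers of Boskos and Tsinias for triangular systems whose couplings are nonzero almost everywhere use an arbitrarily short look-ahead. We ask whether it can be reduced to zero when the couplings depend on a measured input. We admit observers that are locally Lipschitz differential equations, of any order and possibly switching, and that converge from a ball of initial states. The answer is negative, already for a planar bilinear plant and smooth inputs with countably many zeros. We then characterize the sets of locally Lipschitz inputs with values in $[-1,1]$ for which such causal observers exist for all forward complete plants that are observable wherever the input is nonzero. Finally, one random number can replace the look-ahead. For forward complete triangular systems we construct a causal Luenberger-type observer, without resets, that converges with probability one and at any prescribed rate along each solution whose couplings are nonzero almost everywhere.

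**Mathematics Subject Classification.** 93B07, 93B53, 93C10

## I. INTRODUCTION

Observers for systems with singular inputs are usually designed under quantitative excitation hypotheses; see [4] and the survey [2]. Tsinias [15] and Boskos and Tsinias [6] need only a qualitative one: the couplings of a triangular system are nonzero for almost all times. In exchange, their gains depend on the next $\tau$ time units of the couplings, where $\tau>0$ is as small as desired. Theodosis, Boskos and Tsinias [14] admit inputs and weaken the hypothesis further, again with an arbitrarily small delay and a switching sequence of observers. The estimators of [16] process stored segments of the output. These works leave open whether the look-ahead is needed by the problem or only by the method. The present work settles this question for a large class of observers.

For one fixed observable plant without input the question is empty, because a piece of the output determines its whole future. We therefore consider, as in [14], plants with a measured input:

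$$\dot x=f(t,x,u),\qquad y=h(t,x),\qquad (t,x,u)\in\mathbb R_{\ge0}\times\mathbb R^n\times[-1,1],\quad y\in\mathbb R^k. \tag{1.1}$$

In Section II we show that a causal observer which handles all smooth inputs with countably many zeros forces the plant to be detectable under the input $u\equiv0$, although this input never occurs (Proposition 2.1). The observer may depend on the past of the input in a completely arbitrary way. It must, however, be a differential equation driven by $y$ that tolerates some error in its initial state (Definition 1.2). We also give a sufficient condition in terms of stopping times (Proposition 2.2). Section III treats composite systems and shows that the tolerance cannot be omitted. Section IV concerns the triangular systems

$$\begin{aligned}\dot x_i&=f_i(t,x_1,\dots,x_i,u)+a_i(t,x_1,u)x_{i+1},\quad i=1,\dots,n-1,\\ \dot x_n&=f_n(t,x_1,\dots,x_n,u),\qquad y=x_1,\end{aligned}\tag{1.2}$$

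for which we construct a global observer of order $n$ with linear output injection and no resets (Proposition 4.1).

In Section V we prove that the stopping time condition is necessary for the single plant

$$\dot x_1=ux_2,\qquad \dot x_2=x_2,\qquad y=x_1, \tag{1.3}$$

and thus obtain a necessary and sufficient condition (Proposition 5.1). Corollary 5.1 shows that, under the hypothesis of [6], a clock with a random phase replaces the look-ahead. Corollary 5.2 locates the boundary for deterministic observers in terms of the zero sets and the regularity of the inputs. As in [6], the gains are not required to be bounded, and measurement noise is not considered.

*Notations and Definitions*

The maps $f,h$ are continuous, and Lipschitz in $(x,u)$ on bounded sets. An *input* is a locally Lipschitz function $u:\mathbb R_{\ge0}\to[-1,1]$. Plants are assumed *forward complete*: for some continuous $\beta$, nondecreasing in each argument, and all inputs,

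$$|x(t,x_0,u)|\le\beta(t,|x_0|),\qquad t\ge0. \tag{1.4}$$

**Definition 1.1.** *Let $\mathcal U$ be a set of inputs. A rule that assigns to each $u\in\mathcal U$ a function $a_u$ on $\mathbb R_{\ge0}$ is $\tau$-noncausal if $u=v$ on $[0,t+\tau]$ implies $a_u=a_v$ on $[0,t]$. It is causal if this holds with $\tau=0$.*

No continuity or measurability with respect to $u$ is required.

**Definition 1.2.** *Let $X$ be a Banach space and consider*

$$\dot z=g(t,z,y),\qquad \hat x=p(t,z,y),\qquad z\in X. \tag{1.5}$$

*Here $g,p$ are bounded and Lipschitz in $(z,y)$ on bounded sets, and $g$ is continuous off a locally finite set of times. We call (1.5) an observer for the input $u$ if, for all $x_0\in\mathbb R^n$ and $\|z(0)\|\le1$, its solution exists on $\mathbb R_{\ge0}$ and $x(t)-\hat x(t)\to0$, and if these solutions are uniformly bounded for bounded $t$ and $x_0$. The Causal Observer Design Problem (C-ODP) is solvable with respect to $\mathcal U$ if, for some $X$, a causal rule assigns to each $u\in\mathcal U$ an observer $(g_u,p_u)$ for $u$.*

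**Remark 1.1.** By an affine change of $z$, the unit ball stands for any ball, however small. In finite dimensions the uniform boundedness is automatic. The definition also covers switching sequences of finite-dimensional systems as in [6], of any orders and with causal switching times, provided that each reset tolerates some positive error. Indeed, take $X=\ell^\infty$, give each system its own rescaled coordinates, and keep these constant outside its interval of activity. The tolerances may tend to zero arbitrarily fast. Delay lines for $y$ are not covered.

**Definition 1.3.** *A sampling sequence is a sequence $0\le T_1\le T_2\le\cdots$ with $T_m\le m$ and $T_m\to\infty$. The set $\mathcal U$ has the Sampling Property (SP) if one can assign to each $u\in\mathcal U$ a sampling sequence such that:*

- *each $T_m$ is a stopping time, that is, $T_m(v)=T_m(u)$ whenever $u,v\in\mathcal U$ agree on $[0,T_m(u)]$;*
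- *for each $u\in\mathcal U$ we have $u(T_m(u))\ne0$ for all large $m$.*

Finally we fix a set $\mathcal V$ of test inputs. Let $\psi\in C^\infty(\mathbb R)$ be positive on $(0,1)$ and zero elsewhere, with $|\psi|,|\dot\psi|\le1$. For a bounded interval $I=(a,a+|I|)$ put $\psi_I(t):=e^{-1/|I|}\psi((t-a)/|I|)$. Then

$$0\le\psi_I\le\min\{1,|I|\},\qquad \{\psi_I>0\}=I. \tag{1.6}$$

For a closed, countable, unbounded set $Z\subset\mathbb R_{\ge0}$ containing $0$, let $v_Z:=\sum\psi_I$, summed over the components $I$ of $\mathbb R_{\ge0}\setminus Z$. Let $\mathcal V$ be the set of all $v_Z$. Each derivative of the partial sums has a bound independent of $Z$. By the Arzelà–Ascoli theorem, $v_Z$ is smooth and obeys the same bounds. Its zero set is $Z$, and $|\dot v_Z|\le1$.

## II. THE GENERAL CASE

We begin by measuring how well an observer remembers its initial state. Let $(g_u,p_u)$ solve the C-ODP with respect to $\mathcal U$. Fix $r\ge1$ and a continuous function $\gamma\ge0$. Equip $W:=\mathbb R^n\times X$ with the maximum of the two norms, and put $B:=\{|x|\le r,\ \|z\|\le1\}$.

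Let $R_u(t)$ be the supremum over $[0,t]$ of the norms of all solutions of (1.1),(1.5) that start in $B$. It is continuous, because these solutions are uniformly Lipschitz on bounded intervals. Let $\pi_t$ denote the radial retraction, in $\mathbb R^n$ or in $X$, onto the ball of radius $R_u(t)+\gamma(t)$; it is 2-Lipschitz. Define

$$\begin{aligned}F(t,x,z)&:=\big(f(t,\pi_tx,u(t)),\ g_u(t,\pi_tz,h(t,\pi_tx))\big),\\ E(t,x,z)&:=x-p_u(t,\pi_tz,h(t,\pi_tx)).\end{aligned}$$

Let $\lambda_u(t)$ be the least number $\ge1$ that is a Lipschitz constant of $F(s,\cdot)$ and $E(s,\cdot)$ for all $s\le t$, and set

$$\Lambda_u(t):=\exp\int_0^t\lambda_u(s)\,ds. \tag{2.1}$$

Both $\lambda_u$ and $\Lambda_u$ are nondecreasing and causal. The flow $\Phi_t$ of $F$ from time $0$ to time $t$ is a bijection of $W$, and $\Phi_t,\Phi_t^{-1}$ are $\Lambda_u(t)$-Lipschitz. The retractions do not affect solutions that start in $B$, so

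$$E(t,\Phi_t\omega)\to0\quad\text{for every }\omega\in B. \tag{2.2}$$

The next fact is a form of nonlinear variation of constants.

**Fact I.** *Let $s\ge0$ and $z_s\in X$. Let $\xi^1,\xi^2\in C^1([s,\infty);\mathbb R^n)$ satisfy $h(t,\xi^1)=h(t,\xi^2)$, $|\xi^i|\le R_u+\gamma$ and $|\dot\xi^i-f(t,\xi^i,u)|\le d$, with $d$ locally integrable. Then there are curves $\omega^1,\omega^2:[s,\infty)\to W$ with $\Phi_s\omega^i(s)=(\xi^i(s),z_s)$ and*

$$E(t,\Phi_t\omega^1(t))-E(t,\Phi_t\omega^2(t))=\xi^1(t)-\xi^2(t), \tag{2.3}$$

$$\|\omega^i(t_2)-\omega^i(t_1)\|\le\int_{t_1}^{t_2}\Lambda_u(t)d(t)\,dt,\qquad s\le t_1\le t_2. \tag{2.4}$$

**Proof.** Solve $\dot\zeta=g_u(t,\pi_t\zeta,h(t,\xi^1))$ with $\zeta(s)=z_s$. Put $w^i:=(\xi^i,\zeta)$ and $\omega^i(t):=\Phi_t^{-1}w^i(t)$. The curves $w^1,w^2$ have the same observer state and the same output, which gives (2.3).

Moreover $\|\dot w^i-F(t,w^i)\|\le d$. Gronwall's inequality, applied backward from $t_2$, yields

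$$\|w^i(t_1)-\Phi_{t_1}\omega^i(t_2)\|\le\int_{t_1}^{t_2}\frac{\Lambda_u(t)}{\Lambda_u(t_1)}\,d(t)\,dt .$$

Applying $\Phi_{t_1}^{-1}$ we obtain (2.4). ∎

In [6, Section III], look-ahead serves to construct a weight that compensates for the smallness of a coupling. No causal weight can do this.

**Fact II.** *Let $v\mapsto k_v$ be a causal rule on $\mathcal V$, where each $k_v:\mathbb R_{\ge0}\to\mathbb R_{\ge0}$ is nondecreasing. Then $\int_0^\infty k_v(t)v(t)\,dt\le1$ for some $v\in\mathcal V$.*

**Proof.** Consider compact countable sets $Y\subset\mathbb R_{\ge0}$ containing $0$, and write $s(Y):=\max Y$. A set *extends* $Y$ if its intersection with $[0,s(Y)]$ is $Y$. By causality,

$$J(Y):=\int_0^{s(Y)}k_{v_Z}v_Z\,dt$$

is the same for all $Z$ that extend $Y$. Call $Y$ *admissible* if $J(Y)\le1-e^{-s(Y)}$. The set $\{0\}$ is admissible.

Every admissible $Y$ has a proper admissible extension. To see this, let $s=s(Y)$ and

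$$Z:=Y\cup\{s+1/j:j\ge1\}\cup\{s+j:j\ge1\}.$$

By (1.6), $v_Z\le j^{-2}$ on $[s,s+1/j]$. Hence

$$J(Z\cap[0,s+1/j])-J(Y)\le k_{v_Z}(s+1)\,j^{-3},$$

which is less than $e^{-s}-e^{-s-1/j}$ for large $j$.

We now use the exhaustion argument of Brézis and Browder [7]. Start with $Y_0=\{0\}$. Given $Y_\nu$, put $s_\nu:=s(Y_\nu)$, and let $S_\nu\in(s_\nu,\infty]$ be the supremum of $s(Y)$ over its admissible extensions. Choose such an extension $Y_{\nu+1}$ with

$$s_{\nu+1}-s_\nu\ge\min\{1,(S_\nu-s_\nu)/2\}. \tag{2.5}$$

Suppose that $s_\nu\to s<\infty$. Then $Y:=\{s\}\cup\bigcup_\nu Y_\nu$ is compact and countable, extends every $Y_\nu$, and is admissible by monotone convergence. It has an admissible extension with maximum $\bar s>s$. Thus $S_\nu\ge\bar s$ for all $\nu$, and (2.5) contradicts the convergence of $s_\nu$.

Therefore $s_\nu\to\infty$. The set $Z:=\bigcup_\nu Y_\nu$ is closed, countable and unbounded, and $v_Z$ has the required property. ∎

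**Proposition 2.1.** *Suppose that the C-ODP is solvable for the forward complete plant (1.1) with respect to $\mathcal V$. Then any two solutions $\xi^1,\xi^2$ that correspond to $u\equiv0$ and have the same output satisfy $\xi^1(t)-\xi^2(t)\to0$.*

**Proof.** Take $r:=1+\max_i|\xi^i(0)|$ and $\gamma:=|\xi^1|+|\xi^2|$. Since $f$ is Lipschitz in $u$ on bounded sets, there is a nondecreasing function $c\ge0$ such that

$$|\dot\xi^i-f(t,\xi^i,v)|\le c(t)v(t)\quad\text{for all }v\in\mathcal V.$$

Choose $v$ by Fact II for the causal weight $k_v:=c\lambda_v\Lambda_v^2$. Apply Fact I with $s=0$, $z_s=0$ and $d=cv$.

By (2.4), $\omega^i(t)$ converges to a point $\omega^i_\infty$ at distance at most one from $(\xi^i(0),0)$. Thus $\omega^i_\infty\in B$. Furthermore,

$$|E(t,\Phi_t\omega^i(t))-E(t,\Phi_t\omega^i_\infty)|\le\lambda_v(t)\Lambda_v(t)\int_t^\infty\Lambda_vcv\le\int_t^\infty k_vv\longrightarrow0 .$$

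By (2.2), both terms on the left of (2.3) tend to zero. ∎

We turn to sufficiency, under the hypothesis that $0$ is the only singular value of the input:

**A1** *If two solutions of (1.1) with the same input have the same output on a nondegenerate interval on which the input has no zero, then they coincide.*

The following schedule will be used here and in Section IV. Let $\alpha$ be a locally Lipschitz vector function, with values measured in the maximum norm. Call a time $t$ *regular* if no component of $\alpha(t)$ vanishes. Let $(T_m)$ be a sampling sequence.

*Round* $m$ is due at the later of $T_m$ and the end of the last round performed before it. It is performed if that time is regular, and omitted otherwise. It consists of consecutive *trials* $j=1,2,\dots$. Trial $j$ starts at a regular time $s$, records $c:=\alpha(s)$, and selects from $(m,j,s,c)$ alone two numbers

$$0<\delta<\min_i|c_i|,\qquad 0<\ell\le\min\{\delta/j,\,2^{-j}\}. \tag{2.6}$$

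It stops at $s+\ell$, or earlier if $|\alpha(t)-c|_\infty$ reaches $\delta$. It is *successful* if it lasts until $s+\ell$ and, in this section only, $\alpha$ is $j$-Lipschitz on $[0,s+\ell]$. The round ends with its first successful trial.

By (2.6), every trial ends at a regular time, and a round lasts at most one time unit. By induction, round $m$ lies in $[T_m,m+1]$. It contains finitely many trials, since trial $j$ succeeds once $j$ exceeds the Lipschitz constant of $\alpha$ on $[0,m+1]$. Thus only finitely many trials meet a bounded interval, and

$$\text{if }T_m\text{ is regular, round }m\text{ is performed and ends successfully by time }m+1. \tag{2.7}$$

The schedule up to time $t$ is determined by $\alpha|_{[0,t]}$ and by the times $T_m\le t$.

**Proposition 2.2.** *Let (1.1) be forward complete and satisfy A1. To each input $u$ and sampling sequence $(T_m)$ one can assign a system (1.5), whose restriction to $[0,t]$ is determined by $u|_{[0,t]}$ and the times $T_m\le t$, and which is an observer for $u$ if $u(T_m)\ne0$ for all large $m$. It uses finitely many coordinates on each bounded interval. In particular, the SP implies solvability of the C-ODP.*

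**Proof.** Use the schedule with $\alpha=u$, $\delta=|c|/2$ and the largest $\ell$ allowed by (2.6). Let $B_m:=\{|x_0|\le m\}$. By (1.4) and Gronwall's inequality there is $\varepsilon_m>0$ such that, for any input, solutions from $\varepsilon_m$-close points of $B_m$ stay $1/m$-close on $[0,m+2]$.

Consider trial $j$ of round $m$. The set $\mathcal K$ of $j$-Lipschitz functions $v:[0,s+\ell]\to[-1,1]$ with $v(s)=c$ is compact, and none of its members vanishes on $[s,s+\ell]$. By A1, for $v\in\mathcal K$ and $x_0\ne\bar x_0$ the integrals of the two outputs over $[s,r]$ differ for some $r\in[s,s+\ell]$. By compactness there are $r_1,\dots,r_q\in[s,s+\ell]$ and $L>0$ such that the vector

$$\Theta(v,x_0):=\Big(L\int_s^{r_l}h(t,x(t,x_0,v))\,dt\Big)_{l\le q}$$

satisfies

$$|\Theta(v,x_0)-\Theta(v,\bar x_0)|_\infty\ge4\quad\text{if }v\in\mathcal K,\ x_0,\bar x_0\in B_m,\ |x_0-\bar x_0|\ge\varepsilon_m. \tag{2.8}$$

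These choices depend only on $(m,j,s,c)$. Allocate new coordinates of $X=\ell^\infty$ to the trial. They integrate $Ly$ over the intervals $[s,r_l]$ as long as the trial lasts, and are constant otherwise.

After the successful trial of round $m$, its coordinates form a vector $z^m$ with $|z^m-\Theta(u,x_0)|_\infty\le1$. Choose a finite set $N\subset B_m$, depending only on the input up to the end of the round, such that $\Theta(u,N)$ is $1$-dense in $\Theta(u,B_m)$. For $t\in[m+1,m+2)$ define

$$p:=\frac{\sum_{a\in N}w_a\,x(t,a,u)}{\max\{1,\sum_{a\in N}w_a\}},\qquad w_a:=\max\{0,\,3-|z^m-\Theta(u,a)|_\infty\}.$$

Set $p:=0$ if round $m$ was omitted, and also for $t<2$. The regularity, boundedness and causality requirements hold by construction.

If $|x_0|\le m$ and round $m$ was performed, then some $w_a$ is at least one, so $p$ is a convex combination. By (2.8), $w_a>0$ implies $|a-x_0|<\varepsilon_m$. Hence $|x-\hat x|\le1/m$ on $[m+1,m+2)$. By (2.7), this applies to all large $m$. ∎

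## III. APPLICATION TO COMPOSITE SYSTEMS

Consider a forward complete plant

$$\dot x_1=f_1(t,x_1)+uGx_2,\qquad \dot x_2=Dx_2+f_2(t,x_1),\qquad y=x_1, \tag{3.1}$$

where $x_1,x_2$ are vectors and $G,D$ are constant matrices. For inputs in $\mathcal V$, the almost causal design of [6, Corollary 3.1] requires only that the pair $(D,G)$ be detectable. Without look-ahead, the matrix $G$ is of no help.

**Corollary 3.1.** *Let $\mathcal U\supset\mathcal V$. The C-ODP is solvable for (3.1) with respect to $\mathcal U$ if and only if $D$ is Hurwitz. In particular, it is not solvable for (1.3).*

**Proof.** For $u\equiv0$, two solutions with the same $x_1(0)$ have the same output, and the difference of their second components solves $\dot e=De$. Necessity follows from Proposition 2.1. If $D$ is Hurwitz, take $\dot z=Dz+f_2(t,y)$ and $\hat x=(y,z)$. ∎

The observers of [6] have two features that lie outside Definition 1.2: their gains may read the past of the output, and their resets are exact. The next example shows that neither feature, taken alone, rescues a Luenberger observer.

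**Example 3.1.** (a) The plant $\dot x_1=u+x_1x_2$, $\dot x_2=0$, $y=x_1$ has the form (1.2) with $a_1=x_1$. Consider

$$\dot z_1=u+yz_2+K_1(y-z_1),\qquad \dot z_2=K_2(y-z_1),$$

where $K$ is locally bounded and piecewise continuous in time, and is an arbitrary causal functional of $(u,y)$. For $v\in\mathcal V$ the input $u=\dot v$ has the solution $x=(v,0)$, along which $a_1\ne0$ almost everywhere. The error satisfies

$$\dot e_1=ve_2-K_1e_1,\qquad \dot e_2=-K_2e_1, \tag{3.2}$$

with $K$ causal in $v$. If all solutions of (3.2) tended to zero for every $v\in\mathcal V$, the same gain would solve the C-ODP for $\dot x_1=ux_2$, $\dot x_2=0$. This contradicts Corollary 3.1.

(b) For (1.3), consider a sequence of linear Luenberger observers whose gains and switching times $t_m\to\infty$ are causal in $u$, with gains as regular in time as in (a). The $m$-th observer starts exactly at $0$ at time $t_{m-1}$ and supplies the estimate on $[t_m,t_{m+1})$. Its error is $\Psi_m(t)\Xi(t_{m-1})x_0$, where $\Psi_m$ is its error transition matrix and

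$$\Xi(t)=\begin{pmatrix}1&U(t)\\0&e^t\end{pmatrix},\qquad U(t):=\int_0^te^su(s)\,ds .$$

The matrix $\Xi^{-1}$ is bounded. Convergence for all $x_0$ therefore implies $\sup_{[t_m,t_{m+1})}|\Psi_m|\to0$, so bounded reset errors are tolerated. By Remark 1.1 and Corollary 3.1, the scheme fails for some $u\in\mathcal V$ and some $x_0$.

**Example 3.2.** For general observers the tolerance in Definition 1.2 is essential. For (1.3), the system $\dot z=(1,U)^\top y$ with $z(0)=0$ gives

$$z(t)=\Big(\int_0^t(1,U)^\top(1,U)\,ds\Big)x_0 .$$

The matrix is invertible for $t>0$ and $u\in\mathcal V$, so the state is recovered causally, as in the dead-beat observers of [12]. Corollary 3.1 says that no causal modification of this scheme within Definition 1.2 tolerates even an arbitrarily small error in $z(0)$.

## IV. TRIANGULAR SYSTEMS

Assume that the $f_i$ in (1.2) are continuous and Lipschitz in $(x,u)$ on bounded sets, and that the $a_i$ are locally Lipschitz. The measured couplings $\alpha_i(t):=a_i(t,y(t),u(t))$ are then locally Lipschitz. Regular times refer to $\alpha=(\alpha_1,\dots,\alpha_{n-1})$.

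Given a continuous function $\gamma>0$, let $\operatorname{sat}_t$ be the projection of $\mathbb R$ onto $[-\gamma(t),\gamma(t)]$. We use the observer

$$\dot z_i=f_i(t,\operatorname{sat}_tz_1,\dots,\operatorname{sat}_tz_i,u)+\alpha_i(t)z_{i+1}+K_i(t)(y-z_1),\qquad i=1,\dots,n, \tag{4.1}$$

where terms with index $n+1$ are absent.

**Proposition 4.1.** *Let $\gamma,\rho:\mathbb R_{\ge0}\to\mathbb R_{>0}$ be continuous. To each locally Lipschitz $\alpha$ and sampling sequence $(T_m)$ one can assign a piecewise constant gain $K$, whose restriction to $[0,t]$ is determined by $\alpha|_{[0,t]}$ and the times $T_m\le t$, with the following property. Let $x$ be a solution of (1.2) on $\mathbb R_{\ge0}$ such that $|x(t)|\le\gamma(t)$ for all large $t$ and $T_m$ is regular for all large $m$. Then every solution of (4.1) exists on $\mathbb R_{\ge0}$ and*

$$|x(t)-z(t)|/\rho(t)\to0. \tag{4.2}$$

Under (1.4), the choice $\gamma(t)=1+\beta(t,t)$ serves all solutions. If (1.4) holds only for initial states in a set $M$, as in [6], it serves all solutions that start in $M$.

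The number of unsuccessful trials is not known in advance, so each must be almost harmless. The following fact, proved in the Appendix, provides this. It rests on the high-gain scaling of [10]. Staged high-gain designs occur in [1],[3], and time-varying gains are used against peaking in [8]. An overshoot close to one is also obtained in [6], with couplings known in advance.

**Fact III.** *Let $c_1,\dots,c_{n-1}\ne0$ and $\sigma,\varepsilon>0$. There is $\delta\in(0,\min|c_i|)$ such that every sufficiently small $\ell>0$ admits a piecewise constant $K:[0,\ell]\to\mathbb R^n$ with the following property. Suppose that $e$ is absolutely continuous on $[0,\ell_1]$, $\ell_1\le\ell$, and that almost everywhere $|\alpha-c|_\infty\le\delta$ and*

$$|\dot e_i-\alpha_ie_{i+1}+K_ie_1|\le\sigma(|e_1|+\dots+|e_i|),\qquad i=1,\dots,n. \tag{4.3}$$

*Then $|e(t)|\le(1+\varepsilon)|e(0)|$ on $[0,\ell_1]$. If $\ell_1=\ell$, then $|e(\ell)|\le\varepsilon|e(0)|$.*

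**Proof of Proposition 4.1.** Let $\sigma(t)>0$ be nondecreasing and bound both the $|a_i|$ and the Lipschitz constants of the $f_i$ in $x$, for the $\ell^1$ norm, on the set

$$\{(s,x,u):s\le t,\ |x|_\infty\le\gamma(s),\ |u|\le1\}.$$

Define

$$\rho_m:=\min\Big\{1,\min_{[m+1,m+2]}\rho\Big\}\exp\big(-(n+1)(m+2)\sigma(m+2)\big).$$

Run the schedule of Section II. In trial $j$ of round $m$, take $\delta$, $\ell$ and the gain from Fact III with $\sigma=\sigma(m+1)$ and $\varepsilon=2^{-m-j}\rho_m$, choosing $\ell$ small enough for (2.6). Outside the trials put $K=0$. This gain has the stated dependence on $\alpha$ and $(T_m)$. On bounded time intervals (4.1) is globally Lipschitz in $z$, so its solutions exist on $\mathbb R_{\ge0}$.

By (2.7), there is a round $m_1$, starting at a time $t_1$, such that all later rounds are performed and $|x|\le\gamma$ on $[t_1,\infty)$. For $t\ge t_1$ the error $e:=x-z$ satisfies (4.3) with $\sigma=\sigma(t)$. In particular, $|\dot e|\le(n+1)\sigma(t)|e|$ outside the trials.

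Let $m\ge m_1$ and $t\in[m+1,m+2]$. The successful trial of round $m$ multiplies $|e|$ by at most $2^{-m}\rho_m$. All other trials in $[t_1,t]$, including one in progress, together multiply it by at most $\prod_{i,j\ge1}(1+2^{-i-j})<3$. The remaining time contributes a factor of at most $\exp((n+1)(m+2)\sigma(m+2))$. Hence

$$|e(t)|\le3\cdot2^{-m}\rho(t)|e(t_1)|,$$

which proves (4.2). ∎

## V. SOLVABILITY OF THE CAUSAL PROBLEM

We can now state the main result. If any causal observer exists for the plant (1.3), then causal observers exist for all the plants considered above.

**Proposition 5.1.** *For every set $\mathcal U$ of inputs the following are equivalent.*

(i) *The C-ODP is solvable for (1.3) with respect to $\mathcal U$.*

(ii) *A causal rule assigns to each $u\in\mathcal U$ a continuous $k_u\ge0$ such that $\int_0^tk_u|u|\,ds\ge t$ for all large $t$.*

(iii) *$\mathcal U$ has the SP.*

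(iv) *The C-ODP is solvable with respect to $\mathcal U$ for every forward complete plant (1.1) that satisfies A1.*

(v) *For every forward complete plant (1.2) as in Section IV whose $a_i$ can vanish only when $u=0$, and every continuous $\rho>0$, there is an observer (4.1), with a piecewise constant gain causal in $(u,\alpha)$, that satisfies (4.2) for all $u\in\mathcal U$, $x(0)$ and $z(0)$.*

**Proof.** Propositions 2.2 and 4.1 show that (iii) implies (iv) and (v). Each of these implies (i), since (1.3) is forward complete, satisfies A1, and has $\alpha=u$.

(i)⇒(ii). Use the construction of Section II with $r=1$ and $\gamma(t)=2e^t$. Define the causal continuous functions

$$\Delta_u(t):=2t+\ln\Lambda_u(t),\qquad k_u(t):=\Delta_u(t)e^{2t}\Lambda_u(t).$$

Fix $u$ and drop it from the notation. By (2.2), the closed sets

$$\{\omega\in B:|E(t,\Phi_t\omega)|\le1/3\ \text{ for all }t\ge N\},\qquad N=1,2,\dots,$$

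cover $B$. By Baire's theorem one of them, with index $N$, contains a closed ball with centre $\omega_*$ and radius $\varrho>0$.

For $s\ge N$ write $\Phi_s\omega_*=(x(s),z_s)$, and put

$$\xi^1(t):=\big(x_1(s),\ e^{t-s}x_2(s)\big),\qquad \xi^2(t):=\xi^1(t)+\big(0,\ e^{t-2s}/\Lambda(s)\big).$$

These curves have the same output, and their second components are at most $2e^t$ in modulus. Fact I therefore applies with $d=2e^t|u|$. We have $\omega^1(s)=\omega_*$ and $\|\omega^2(s)-\omega_*\|\le e^{-s}$.

At $t=\Delta(s)$ the curves are at distance one. By (2.3), one of the points $\omega^i(\Delta(s))$ lies outside the ball. Thus (2.4) gives

$$e^{-s}+2\int_s^{\Delta(s)}e^t\Lambda(t)|u(t)|\,dt>\varrho .$$

For large $s$ it follows that

$$\int_0^{\Delta(s)}k|u|\,dt\ge\tfrac12\Delta(s)e^s(\varrho-e^{-s})\ge\Delta(s).$$

Since $\Delta$ is continuous, increasing and unbounded, this proves (ii).

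(ii)⇒(iii). Put $S_u(t):=2\int_0^tk_u|u|\,ds-t$. Let $T_m(u)$ be the smaller of $m$ and the first time at which $S_u$ reaches $m$. These are stopping times, and they form a sampling sequence. For large $m$ we have $S_u(m)\ge m$, so $T_m>0$ is the first passage time. If $u(T_m)=0$, then $\dot S_u(T_m)=-1$, and $S_u$ exceeded $m$ just before $T_m$. This is impossible. ∎

By Corollary 3.1, $\mathcal V$ does not have the SP. Times chosen at random, or with look-ahead, do find nonzero values.

**Corollary 5.1.** *Consider a forward complete plant (1.2) as in Section IV and a continuous $\rho>0$.*

(a) *There is a family of observers (4.1) with causal gains, indexed by $\vartheta\in[0,1]$, with the following property. Along each solution for which all $\alpha_i$ are nonzero almost everywhere, (4.2) holds for almost every $\vartheta$ and all $z(0)$.*

(b) *For each $\tau>0$ there is an observer (4.1), with a gain $\tau$-noncausal in $\alpha$, that satisfies (4.2) whenever $[m-1,m]$ contains a regular time for all large $m$.*

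*For forward complete plants (1.1) satisfying A1, both statements hold with $\alpha=u$, for observers and convergence in the sense of Definition 1.2.*

**Proof.** For (a), take $T_m:=m-1+\vartheta$. The set of $\vartheta$ for which some $T_m$ is not regular is a countable union of null sets.

For (b), divide $[m-1,m]$ into finitely many closed intervals of length at most $\tau$. In the first of them that contains a regular time, let $T_m$ be the first maximizer of $\min_i|\alpha_i|$. If there is none, put $T_m:=m$. Whether $T_m\le t$ is determined by $\alpha|_{[0,t+\tau]}$.

In both cases apply Propositions 4.1 and 2.2. ∎

In (a) the input and the initial state must be chosen independently of $\vartheta$. For (1.3), every fixed value of $\vartheta$ fails for some input in $\mathcal V$.

**Corollary 5.2.** (a) *Let $\mathcal Z$ be a nonempty family of compact subsets of $\mathbb R$ that contains every compact subset of $\mathbb R$ homeomorphic to a subset of a member. Let $\mathcal U$ consist of the inputs whose zero set meets each $[m-1,m]$ in a member of $\mathcal Z$. Then (i)–(v) hold if and only if some countable compact set does not belong to $\mathcal Z$. In particular, they hold for the inputs with isolated zeros.*

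(b) *Let $(M_\nu)$ be a positive logarithmically convex sequence with $M_0=1$. Let $\mathcal U$ consist of the smooth inputs that are nonzero almost everywhere and satisfy $\sup|u^{(\nu)}|\le M_\nu$ for all $\nu$. Then (i)–(v) hold if and only if $\sum M_{\nu-1}/M_\nu=\infty$.*

**Proof.** (a) If $\mathcal Z$ contains all countable compact sets, then $\mathcal U\supset\mathcal V$ and (i) fails.

Otherwise let $A\notin\mathcal Z$ be countable and compact. Every such set is homeomorphic to a well-ordered compact subset of $[0,1]$ by [13], so we may take $A$ of this form. No $u\in\mathcal U$ vanishes on all of $m-1+A$. Let $T_m(u)$ be the least point of this set at which $u\ne0$. These stopping times give the SP.

(b) Suppose that the series diverges. By the Denjoy–Carleman theorem [11, Section 1.3], two members of $\mathcal U$ that agree on an interval coincide. Any choice of $T_m(u)\in[m-\frac12,m]$ with $u(T_m)\ne0$ is then a stopping time.

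Suppose that the series converges. By [11, Theorem 1.3.5], for every positive nonincreasing summable sequence $(b_\nu)$ there is a smooth $\phi\ge0$ of integral one, supported in $[0,\sum b_\nu]$, with $|\phi^{(\nu)}|\le2^\nu/(b_0\cdots b_\nu)$. Take $b_0=\varepsilon$ and $b_\nu=\min\{\varepsilon,2M_{\nu-1}/M_\nu\}$. Then a positive multiple of $\phi$ obeys the bounds $M_\nu$, and its support shrinks to a point as $\varepsilon\to0$.

Any bounded open interval $I$ is the union of the positivity sets of countably many translates $\phi_l$ of such functions. The function

$$\psi_I:=\min\{1,|I|\}\sum_{l\ge1}2^{-l}\phi_l$$

satisfies (1.6) and the bounds $M_\nu$. The set $\mathcal V$ built from these functions lies in $\mathcal U$. Fact II and Proposition 2.1 use only (1.6) and the fact that the $v_Z$ are inputs, so (i) fails. ∎

## APPENDIX

**Proof of Fact III.** The substitution $e_i\mapsto c_1\cdots c_{i-1}e_i$ preserves the form of (4.3), with another $\sigma$, and replaces $\alpha_i$ by $\alpha_i/c_i$. The inequalities are also homogeneous in $e$. It therefore suffices to treat $c_i=1$ and $|e(0)|\le1$, and to obtain

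$$|e_i(t)|\le|e_i(0)|+C\kappa\quad\text{for all }i,\qquad |e(\ell)|\le C\kappa, \tag{A.1}$$

whenever $\kappa:=\delta+\ell$ is small. Here $C$, and the constants in $O(\cdot)$, depend only on $n$ and $\sigma$. All estimates are understood up to the time $\ell_1$.

Put $\theta:=(n/\ell)^2$ and $\theta_q:=\theta^{n+1-q}$. Divide $[0,\ell]$ into $n$ stages of length $\theta^{-1/2}$. In stage $q$ use

$$K_i:=\binom qi\theta_q^{\,i}\quad(i\le q),\qquad K_i:=0\quad(i>q).$$

Introduce $\eta_i:=\theta_q^{\,q-i}e_i$ for $i\le q$, and $\chi:=(e_{q+1},\dots,e_n)$. Define the $q\times q$ matrix $A_q$ by $(A_q\eta)_i=\eta_{i+1}-\binom qi\eta_1$, where $\eta_{q+1}:=0$. Its characteristic polynomial is $(s+1)^q$. From (4.3),

$$|\dot\eta-\theta_qA_q\eta|\le C\theta_q\kappa|\eta|+C|\chi|,\qquad |\dot\chi|\le C(|\eta|+|\chi|). \tag{A.2}$$

We show by induction that stage $q$ starts from

$$\eta^0=(0,\dots,0,e_q(0))+O(\kappa),\qquad \chi^0=(e_{q+1}(0),\dots,e_n(0))+O(\kappa). \tag{A.3}$$

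This is clear for $q=1$. Assume it for $q$, and let $t$ denote the time elapsed in the stage. For small $\kappa$, a quadratic Lyapunov function for $A_q$ and (A.2) give, for some constant $\mu>0$,

$$|\eta(t)|\le Ce^{-\mu\theta_qt}|\eta^0|+C\theta_q^{-1}\sup|\chi|. \tag{A.4}$$

Also $|\chi-\chi^0|\le C\ell\sup(|\eta|+|\chi|)$. For small $\kappa$ these two bounds imply that $|\eta|+|\chi|\le C$ and $\chi=\chi^0+O(\kappa)$ throughout the stage. Variation of constants in (A.2) then yields

$$\eta(t)=e^{\theta_qA_qt}\eta^0+O(\kappa).$$

The solution of $\dot w=A_qw$ with $w(0)=(0,\dots,0,1)$ has $w_1(t)=t^{q-1}e^{-t}/(q-1)!$ and $\dot w_q=-w_1$. Hence $0\le w_q\le1$. Consequently, throughout the stage,

$$|e_q|\le|e_q(0)|+O(\kappa),\qquad e_i=O(\kappa)\ \ (i<q),\qquad e_i=e_i(0)+O(\kappa)\ \ (i>q).$$

This is the first part of (A.1).

At the end of the stage $\theta_qt\ge\theta_q^{1/2}$, so (A.4) gives $|\eta|\le C/\theta_q$. Equivalently, $|e_i|\le C\theta_q^{-(q+1-i)}$ for $i\le q$. If $q<n$, the first $q$ scaled variables of the next stage are therefore bounded by

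$$C(\theta_{q+1}/\theta_q)^{q+1-i}\le C/\theta,$$

which proves (A.3) for $q+1$. If $q=n$, we obtain $|e(\ell)|\le C/\theta$, which gives the second part of (A.1). ∎
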